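\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remarks}{Remarks}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Age}{\mathrm{Age}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\mc}{\mathcal}

\title{The Exact Regret--Age Tradeoff of Learning-based Scheduling in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A controller that collects packets of unknown value from wireless sources has to favor the valuable sources and still keep all of them fresh. Known schedulers hold the average total Age of Information below a budget $A$ with regret $O(T/A+\sqrt{T\log T})$ over $T$ slots. We determine the optimal regret up to an additive $o(\log T)$. For every interference structure, every ON-OFF fading law and every budget $A=T^\alpha$ with $1/3<\alpha<1$, it is
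\[
\frac{\Gamma T}{A-A_0}+\Lambda\log A+\Psi\log\frac TA+o(\log T).
\]
One scheduler attains this for almost every vector of Bernoulli mean values, and no uniformly good scheduler improves on it over a set of positive measure. The constant $\Gamma$ is the value of a joint replenishment problem, $\Lambda$ is the Graves--Lai constant, and $\Psi$ is given by the curvature of $\Gamma$. Thus freshness replaces the horizon in the Lai--Robbins law by the age budget, and it creates a second learning cost. For all budgets bounded away from the smallest feasible one, including constant budgets, we also show that learning adds only $O(\log T)$ to the optimal steady-state regret, outside a set of means of arbitrarily small measure.
\end{abstract}

\section{Introduction}

An Internet-of-Things controller typically hears from many sensing sources through one wireless medium. Some sources send more valuable packets than others, and the controller finds out which only by listening. It would like to spend its slots on those sources, but it cannot let its view of the rest go stale.

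Li \cite{li} modeled this situation as a combinatorial multi-armed bandit (MAB) that is judged both by cumulative regret and by Age of Information (AoI). The LAES algorithm of that paper weights each link by its age plus a multiple of its upper confidence bound. In a fixed network, it meets any sufficiently large budget $A$ on the average total age with regret $O(T/A+\sqrt{T\log T})$. Later algorithms that also handle throughput constraints have bounds of the same form \cite{wu,steiger}.

Such bounds leave two questions open. How much reward must be given up for a prescribed freshness? How much more must be given up because the values are unknown? The second question has a tempting answer. The budget already forces on the order of $T/A$ deliveries from every source, far more than the $O(\log T)$ samples a bandit algorithm needs, so learning might be free. We show that it is not, and we compute its cost. The contributions are the following.

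$\bullet$ For $A=T^\alpha$ with $1/3<\alpha<1$, we give a scheduler that meets the budget for every mean vector $\mu$. For almost every $\mu$, its regret is at most
\begin{equation}\label{law}
\frac{\Gamma(\mu)\,T}{A-A_0}+\Lambda(\mu)\log A+\Psi(\mu)\log\frac TA+o(\log T)
\end{equation}
(cf. Theorem \ref{upper}). The three terms pay for freshness, for identifying the best schedules, and for tuning how often the remaining links are refreshed.

$\bullet$ We prove a matching lower bound (cf. Theorem \ref{lower}). All three constants are optimal, and the three costs add. The exponent $1/3$ cannot be lowered.

$\bullet$ For all budgets bounded away from infeasibility, and for most $\mu$, we come within $O(\log T)$ of the best stationary schedule that knows $\mu$ and obeys the same budget (cf. Theorem \ref{all}). There is no approximation factor in either regret or age.

$\bullet$ We evaluate the constants in closed form for non-fading networks with matroid interference, such as fully-connected networks (cf. Corollary \ref{matroid}).

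Section \ref{related} places the results among earlier work, and Section \ref{model} sets up the model. Section \ref{main} gives the algorithm and the theorems. Section \ref{examples} works out examples, and Section \ref{conclusion} lists what remains open. The proofs are in the appendices.

\section{Related Work and Context}\label{related}

\textbf{(a) Multi-Armed Bandit:} Lai and Robbins \cite{lai} found the optimal coefficient of $\log T$ for classical bandits. Graves and Lai \cite{graves} expressed it for structured problems as a linear program, which was specialized to combinatorial and matroid bandits in \cite{combes,talebi}. Long-run fairness constraints \cite{fli} restrict how often an arm is played, whereas age also depends on when it is played. Hosseini, Abbasi-Yadkori and Vakili \cite{hosseini} study linear bandits under hard sliding-window constraints and compare with the best feasible trajectory. The closest work to ours is \cite{li} and its successors \cite{wu,steiger}. We know of no earlier result that identifies the optimal regret constants under an age constraint.

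\textbf{(b) Age of Information:} With known statistics, randomized and maximum-weight policies approximate the optimal average age within constant factors \cite{kadota,talak}. AoI bandits \cite{fatale,atay} learn unknown channel reliabilities in order to minimize age. They have no packet values that compete with freshness. The square-root rule for refresh frequencies in Section \ref{examples} goes back to teletext scheduling \cite{ammar}.

\textbf{(c) Our Design Philosophy:} On the time scale $A$, refreshing the unprofitable links is a generalized joint replenishment problem \cite{adelman}. We do not solve it explicitly. We use only the concavity of its value and a bounded potential, constructed in the manner of weak KAM theory \cite{fathi}. The main difficulty is that one change of plan can cost a constant, and a learner changes plans on the order of $\log T$ times. Such losses would hide the constant $\Psi$. We remove them from both bounds by applying Lebesgue's differentiation theorem to the potential as a function of $\mu$.

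Several other ideas are borrowed. The identification stage follows the warm-up, test and recovery pattern of \cite{lattimore}. The van Trees inequality \cite{gill} is an established tool for regret lower bounds \cite{goldenshluger,ziemann}. The last term of \eqref{law}, and its validity almost everywhere, are analogous to Rissanen's redundancy bound \cite{rissanen}.

\section{System Model}\label{model}

We use the model of \cite{li}, allowing channels to be correlated across links. There are $N$ links and a family $\mc S$ of feasible sets of links. In slot $t=0,\dots,T-1$, the scheduler sees the set $C(t)$ of links whose channel is ON. These sets are i.i.d. with a known law, whose support is $\mc C$. The scheduler then delivers one packet from each link in a set $D(t)\in\mc D(C(t))$, where $\mc D(c)\triangleq\{S\cap c:S\in\mc S\}$. Every link belongs to some deliverable set.

A packet of link $n$ has a Bernoulli value with unknown mean $\mu_n\in(0,1)$, revealed on delivery. Values are independent of each other and of the channel. Write $\sigma_n^2\triangleq\mu_n(1-\mu_n)$ and $\mu(D)\triangleq\sum_{n\in D}\mu_n$, and let $\kl$ denote the Bernoulli relative entropy.

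Ages start at $Z_n(0)=0$. We have $Z_n(t+1)=1$ if $n\in D(t)$, and $Z_n(t+1)=Z_n(t)+1$ otherwise. Counting ages at the end of each slot, define
\[
\Reg(T)\triangleq\sum_{t=0}^{T-1}\E\Big[\max_{D\in\mc D(C(t))}\mu(D)-\mu(D(t))\Big],\qquad
\Age(T)\triangleq\frac1T\sum_{t=1}^{T}\sum_{n=1}^N\E[Z_n(t)].
\]
The goal is to minimize $\Reg(T)$ subject to $\Age(T)\le A$. A scheduler may randomize and may depend on $T$ and $A$. The network stays fixed as $T\to\infty$. Unless stated otherwise, $A=T^\alpha$ with a fixed $\alpha\in(1/3,1)$. ``Almost every'' refers to Lebesgue measure.

A \emph{rule} $\phi$ selects a set $\phi(c)\in\mc D(c)$ for each $c\in\mc C$. A \emph{detour} from $\phi$ is a pair $e=(c,D)$ with $D\in\mc D(c)\setminus\{\phi(c)\}$. We write $n\in e$ if $n\in D$. Put $d_e\triangleq\mathbf 1_D-\mathbf 1_{\phi(c)}$, so that the gap of $e$ under a mean vector $\nu$ is $\Delta_e(\nu)\triangleq-\nu\cdot d_e$. The \emph{cell} of $\phi$ is the open convex set
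\[
U\triangleq\{\nu\in(0,1)^N:\Delta_e(\nu)>0\text{ for all }e\}.
\]
We consider only rules with nonempty cells. The cells are disjoint and cover almost every $\mu$. A \emph{rule for $\nu$} is one whose cell has $\nu$ in its closure.

Let $q_n\triangleq\Pr\{n\in\phi(C(t))\}$. The links in $B\triangleq\{n:q_n=0\}$ are \emph{starved}, and we set
\[
A_0\triangleq\frac{|B|}2+\sum_{n\notin B}\frac1{q_n},\qquad a\triangleq A-A_0 .
\]
In statements about $\mu$, these objects refer to the cell that contains $\mu$.

Finally, a \emph{sweep} delivers, whenever the channel permits, a link that it has not yet delivered, and it stops when no such link remains. Its duration has geometric tails.

\section{Algorithm Design and Performance Analysis}\label{main}

We begin with the constants in \eqref{law}. All three are zero if $B=\emptyset$, so fix a cell with $B\ne\emptyset$.

A \emph{plan} of length $\ell>0$ consists of a start state $z\in\mathbb R_+^B$ and a finite list of detours, placed at nondecreasing times in $[0,\ell]$. Each coordinate of the state grows at unit speed. A detour \emph{refreshes} the starved links that it contains, setting their coordinates to zero. Let $z'$ be the end state, and define
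\[
Y\triangleq\sum_{e\text{ in the list}}d_e,\qquad K_\nu\triangleq-\nu\cdot Y,\qquad Q\triangleq\int_0^\ell\sum_{n\in B}z_n(s)\,ds .
\]
We call $K_\nu$ the \emph{cost} and $Q$ the \emph{area}. For $n\in B$, $Y_n$ counts the refreshes of link $n$. A plan is \emph{closed} if $z=z'=0$. The first constant is the least product of cost rate and mean age:
\begin{equation}\label{Gamma}
\Gamma(\nu)\triangleq\inf_{\text{closed plans}}\frac{K_\nu}{\ell}\cdot\frac Q\ell .
\end{equation}

The second is the Graves--Lai constant. Let $\mathrm{Alt}(\mu)$ contain the $\nu\in(0,1)^N$ that agree with $\mu$ outside $B$ and satisfy $\min_e\Delta_e(\nu)<0$. Then
\begin{equation}\label{Lambda}
\Lambda(\mu)\triangleq\min_{y\ge0}\Big\{\sum_ey_e\Delta_e(\mu):\ \sum_{n\in B}\sum_{e\ni n}y_e\,\kl(\mu_n,\nu_n)\ge1\ \text{ for all }\nu\in\mathrm{Alt}(\mu)\Big\}.
\end{equation}

The function $\Gamma$ is concave on $U$, being an infimum of linear functions. By Alexandrov's theorem \cite[Sec.~6.4]{evans}, it has a second-order Taylor expansion at almost every point. At such points the third constant is
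\begin{equation}\label{Psi}
\Psi(\mu)\triangleq\frac12\sum_{n\in B}\sigma_n^2\,\frac{\partial_n^2\Gamma(\mu)}{\partial_n\Gamma(\mu)} .
\end{equation}
Lemma \ref{perturb} shows that $\partial_n\Gamma\le-1/3$ for $n\in B$, so $\Psi$ is finite and nonnegative.

To compare plans, let $J_\nu\triangleq K_\nu/\Gamma(\nu)+Q-2\ell$. Let $W_\nu(z,\ell)$ be the minimum of $J_\nu$ over plans of length $\ell$ that start at $z$. Define the \emph{potential} and the \emph{slack} of a plan by
\begin{equation}\label{slack}
h_\nu(z)\triangleq\liminf_{\ell\to\infty}W_\nu(z,\ell),\qquad r_\nu\triangleq\Gamma(\nu)\big[J_\nu+h_\nu(z')-h_\nu(z)\big].
\end{equation}
A plan is \emph{$\nu$-optimal} if $r_\nu=0$. By Lemma \ref{plans}, such plans exist for every $z$ and $\ell$. A \emph{reset} places at one instant, for each starved link, a cheapest detour containing it. \emph{Dilating} a plan by $\rho$ multiplies its times and its start state by $\rho$. This keeps the cost and multiplies the area by $\rho^2$.

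The algorithm uses
\[
w\triangleq\lceil\log^2T\rceil,\qquad m_0\triangleq\lceil\sqrt{\log T}\rceil,\qquad \gamma\triangleq(\log T)^{-1/8},\qquad b\triangleq\log\log T .
\]
It has a parameter $\theta\in(0,1)$, small enough that $U^\theta\triangleq\{\nu\in U:\min_e\Delta_e(\nu)>\theta\}$ is nonempty for every cell. It is built from two procedures.

\medskip\noindent\textbf{Procedure Identify} lasts $w^3$ slots.
\begin{enumerate}
\item Perform $m_0$ sweeps. Let $\tilde\mu_n$ be the mean of the first $m_0$ values of link $n$, and let $\phi$ be a rule for $\tilde\mu$.
\item For integers $0\le y_e\le w$, put $m_n=m_0+\sum_{e\ni n}y_e$ if $n\in B$, and $m_n=w$ otherwise. Call $y$ \emph{sufficient} if
\[
\sum_nm_n\,\kl(u_n,\nu_n)\ge\log A+m_0
\]
for all $u\in[0,1]^N$ with $\|u-\tilde\mu\|_\infty\le2\gamma$ and all $\nu\in(0,1)^N$ with $\min_e\Delta_e(\nu)<0$. Choose a sufficient $y$ that minimizes $\sum_ey_e\Delta_e(\tilde\mu)$.
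\item Collect $m_n$ new values from each link $n$. To do so, perform $m_0$ sweeps, execute each detour $e$ exactly $y_e$ times, and follow $\phi$ in all other slots. Output $\phi$ if the means of these values are all within $2\gamma$ of $\tilde\mu$.
\item If that test fails, or no $y$ is sufficient, perform $w$ further sweeps and output a rule for their sample means.
\end{enumerate}
The output rule is followed in any remaining slots. If time runs out, any rule is output.

\medskip\noindent\textbf{Procedure Track$(\phi,T')$} lasts $T'$ slots, numbered from $0$. If $B=\emptyset$, it follows $\phi$. Otherwise it builds a plan of length $L=T'/a$ from state $0$, one epoch at a time. Let $s_0=0$, and let $s_1<s_2<\cdots$ be the numbers $L(1+\theta)^{-j}$, $j\ge0$, that are at least $1$. Epoch $k$ is $[s_k,s_{k+1}]$.
\begin{enumerate}
\item In slot $\lceil as_k\rceil$, let $\hat\mu$ be the sample means collected in this call. Set $\nu_k=\hat\mu+\theta\xi_k/\sqrt{s_k}$, with $\xi_k$ independent and uniform on $[-1,1]^N$. If this is undefined or lies outside $U^\theta$, replace it by a fixed point of $U^\theta$.
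\item In every epoch but the last, extend the plan by a $\nu_k$-optimal plan that starts at its current end state.
\item In the last epoch, of length $\ell$, form two candidates, one for each of $\rho=1\pm b/\sqrt L$. A candidate is a reset followed by the $\rho$-dilation of a $\nu_k$-optimal plan of length $\ell/\rho$ from state $0$. Randomize between them so that the total planned area has conditional mean $L-b$.
\item A detour planned for time $s$ joins a first-in-first-out queue in slot $\lceil as\rceil$. In each slot, execute the head of the queue if its channel state occurs, and follow $\phi$ otherwise.
\end{enumerate}

\begin{algorithm}[h]
\caption{Identify-and-Track (IAT) Algorithm}
Run Identify, obtaining $\phi_1$. Run Track$(\phi_1,\lceil A\log^3T\rceil)$, and let $\phi_2$ be a rule for the sample means of that call. Run Track with $\phi_2$ for all remaining slots.
\end{algorithm}

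\begin{theorem}\label{upper}
[Freshness and Regret Guarantee] There is a choice $\theta=\theta_T\to0$ for which the IAT Algorithm has the following properties. For all $T$ above a threshold that does not depend on $\mu$, we have $\Age(T)\le A$ for every $\mu$. For almost every $\mu$,
\[
\Reg(T)\le\frac{\Gamma(\mu)T}{A-A_0}+\Lambda(\mu)\log A+\Psi(\mu)\log\frac TA+o(\log T).
\]
\end{theorem}
\begin{IEEEproof}
The regret of Track is, up to lower-order terms, $\Gamma L$ plus the slack of its plan under the true $\mu$. Each epoch contributes a slack of about $\theta\Psi$. Appendices \ref{appplans} and \ref{appupper} give the full argument.
\end{IEEEproof}

For the converse, define the \emph{excess} $\Ex(T)\triangleq\Reg(T)-\Gamma(\mu)T/(A-A_0)$. As in \cite{lai}, we must exclude schedulers that simply guess the right rule. Call a scheduler \emph{uniformly good} if, for almost every $\mu$, it meets the budget for all large $T$ and has $\Ex(T)\le T^{o(1)}$. The IAT Algorithm is uniformly good.

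\begin{theorem}\label{lower}
[Lower Bound on Regret] (i) If $\mu$ lies in a cell, then every scheduler that meets the budget has $\Ex(T)\ge-O(1)$, even if it knows $\mu$.

(ii) Every uniformly good scheduler satisfies, for almost every $\mu$,
\[
\limsup_{T\to\infty}\frac{\Ex(T)}{\log T}\ge\alpha\Lambda(\mu)+(1-\alpha)\Psi(\mu).
\]
\end{theorem}
\begin{IEEEproof}
We charge $\Lambda\log A$ to the first $A/2$ slots by a change of measure. We charge $\Psi\log(T/A)$ to later slots by turning the refresh counts into an estimator of $\mu$. Appendix \ref{applower} gives the full argument.
\end{IEEEproof}

\begin{remarks}
If $\mu$ is known, Track with $\nu_k=\mu$ has excess $O((\log\log T)^2)$, as the proof of Lemma \ref{track} shows. The two logarithmic terms are therefore exactly the price of learning. The transmissions needed for freshness do not pay for identification, because they come too late. They do end the need for it after about $A$ slots, which is why $\log A$ replaces $\log T$.
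\end{remarks}

\begin{remarks}
Formula \eqref{law} is false for $\alpha<1/3$, even with known means. Take two non-fading links, exactly one of which is served in each slot, with $\delta=\mu_1-\mu_2>0$. Then $\Gamma=\delta/2$ and $A_0=3/2$. If link 2 is served $k$ times, the two ages sum over time to at least $(T+k-1)+T/2+T^2/(2(k+1))$. By Jensen's inequality, the budget forces
\[
\E k+1\ge\frac{T^2}{2(aT-\E k+1)}\ge\frac T{2a}+\frac{\E k-1}{2a^2}.
\]
Hence $\Ex(T)=\Omega(T/A^3)$.
\end{remarks}

Smaller budgets thus need the exact discrete benchmark. They matter most when the channels are independent and each is sometimes OFF. In that case no link is starved, and only bounded budgets restrict the scheduler (compare \cite[Remarks 3]{li}).

A \emph{stationary schedule} is a stationary process $(C(t),D(t))_{t\in\mathbb Z}$ in which $D(t)\in\mc D(C(t))$, and $C(t)$ has the channel law and is independent of the past of the process. Let $A_{\min}$ be the infimum of the mean total ages of such schedules. Let $\reg_A(\mu)$ be the infimum of the regret per slot over those with mean total age at most $A$.

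\begin{theorem}\label{all}
[Logarithmic Price of Learning at All Budgets] For every $\epsilon>0$ there are constants $c$ and $T_0$ with the following property. For all $T\ge T_0$ and all $A\ge(1+\epsilon)A_{\min}$, some scheduler has $\Age(T)\le A$ for every $\mu$, and
\[
\Reg(T)\le T\,\reg_A(\mu)+c\log T
\]
for all $\mu$ outside a set of measure at most $\epsilon$. This set may depend on $T$ and $A$. The values may have arbitrary distributions on $[0,1]$.
\end{theorem}
\begin{IEEEproof}
The budget makes the squared estimation error after $t$ slots $O(A/t)$, while $\reg_A$ has curvature $O(1/A)$ at most points. Appendix \ref{appall} gives the full argument.
\end{IEEEproof}

Table \ref{table} compares these results with the guarantee of \cite{li}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Budget $A$ & Guarantee in \cite{li} & This paper\\
\hline\hline
$T^{2/3}$ & $O(\sqrt{T\log T})$ & $\Gamma T^{1/3}+(\frac23\Lambda+\frac13\Psi+o(1))\log T$\\
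\hline
$T^{1/2}$ & $O(\sqrt{T\log T})$ & $\Gamma T^{1/2}+(\frac12\Lambda+\frac12\Psi+o(1))\log T$\\
\hline
constant & $O(T)$ & $T\reg_A+O(\log T)$\\
\hline
\end{tabular}
\caption{Regret in a fixed network. The last column excludes the exceptional means of Theorems \ref{upper} and \ref{all}.}
\label{table}
\end{table}

\section{Examples}\label{examples}

Suppose that there is no fading and that $\mc S$ consists of the independent sets of a matroid of rank $m$. An example is the constraint that at most $m$ links transmit at once. Let $\mu$ have distinct coordinates, and let $S^*$ be the best basis, so that $B$ is its complement. For $n\in B$, let $\bar\mu_n$ be the least mean of a link that $n$ can replace in $S^*$, and put $\delta_n=\bar\mu_n-\mu_n$.

\begin{corollary}\label{matroid}
In this setting $A_0=(N+m)/2$, and
\[
\Gamma=\frac12\Big(\sum_{n\in B}\sqrt{\delta_n}\Big)^2,\qquad
\Lambda=\sum_{n\in B}\frac{\delta_n}{\kl(\mu_n,\bar\mu_n)},\qquad
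\Psi=\sum_{n\in B}\frac{\sigma_n^2}{4\delta_n}\Big(1-\frac{\sqrt{\delta_n}}{\sum_{j\in B}\sqrt{\delta_j}}\Big).
\]
\end{corollary}
\begin{IEEEproof}
For any basis $D$, there is a bijection $f:D\setminus S^*\to S^*\setminus D$ such that each $S^*-f(n)+n$ is a basis \cite{brualdi}. Every independent set extends to a basis, so $\Delta_e\ge\sum_{n\in e\cap B}\delta_n$ for every detour. The best single swaps attain equality, so no other detours are needed.

A closed plan with $k_n$ refreshes of link $n$ has $K_\mu Q/\ell^2\ge(\sum_nk_n\delta_n)\sum_n1/(2k_n)$, with equality for evenly spaced swaps. The Cauchy--Schwarz inequality gives $\Gamma$, and differentiation gives $\Psi$. The constraints in \eqref{Lambda} reduce to $\sum_{e\ni n}y_e\ge1/\kl(\mu_n,\bar\mu_n)$, which gives $\Lambda$.
\end{IEEEproof}

For the five-link network simulated in \cite{li}, with $m=1$ and $\mu=(0.9,0.8,0.5,0.7,0.2)$, the constants are $A_0=3$, $\Gamma\approx2.49$, $\Lambda\approx4.85$ and $\Psi\approx0.70$.

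The optimal refresh periods are proportional to $\sqrt{\delta_n}$. The informal calculation in \cite[Remarks 2]{li} suggests that a weight linear in age produces periods proportional to $\delta_n$. Such periods give the product $\frac12|B|\sum_n\delta_n$ in place of $\Gamma$, which can be nearly $|B|$ times larger.

Outside matroids, refreshing links together can save much more. Let a hub interfere with $k$ leaves that can all transmit at once, and let its mean exceed their total by $\delta$. Then $\Gamma=k\delta/2$ and $\Psi=0$. By contrast, $k$ mutually interfering links with gap $\delta$ give $\Gamma=k^2\delta/2$.

\section{Conclusion}\label{conclusion}

For budgets $T^\alpha$ with $1/3<\alpha<1$, we found the optimal regret up to $o(\log T)$ in every network. It is the sum of a freshness cost, an identification cost and a tuning cost. For smaller budgets we bounded the price of learning by $O(\log T)$ but did not find its constant. The results are asymptotic, assume a known channel law, and exclude exceptional means. We make no claim of computational efficiency for general interference. Finding the constant for small budgets, and attaining \eqref{law} with a maximum-weight rule where possible, remain open.

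\appendices

\section{Properties of Plans}\label{appplans}

Fix a cell with $B\ne\emptyset$. The refresh times of link $n$ cut $[-z_n,\ell]$ into intervals. The area is half the sum of the squared lengths of all these intervals, minus $|z|^2/2$. For a fixed order of the list, it is thus a quadratic function of the detour times. Call a detour \emph{balanced} if the corresponding partial derivative vanishes. That derivative is the sum, over the starved links of the detour, of the preceding interval length minus the following one.

\begin{lemma}\label{plans}
Let $\nu\in U$.
\begin{enumerate}
\item[(i)] We have $|h_\nu|\le2N$. The function $h_\nu$ is nondecreasing, is $3$-Lipschitz in each coordinate, and is unchanged when coordinates are truncated at $3N$. It is Borel in $\nu$.
\item[(ii)] Slack is nonnegative and adds under concatenation. A $\nu$-optimal plan exists for every $z$ and $\ell$.
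\item[(iii)] A $\nu$-optimal plan refreshes every starved link in every open subinterval of length $3$. It has $O(1/\min_e\Delta_e(\nu))$ detours in any interval of length at most $1$. Its detours at times in $(0,\ell-3)$ are balanced.
\item[(iv)] Every plan satisfies $(Q-\ell)^2\le(6N+r_\nu/\Gamma(\nu))\,Q$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\delta_n=\min_{e\ni n}\Delta_e(\nu)$. A closed plan that refreshes $n$ exactly $k$ times has $K_\nu\ge k\delta_n$ and $Q\ge\ell^2/(2k)$. Hence $\delta_n/\Gamma\le2$, and a reset adds at most $2N$ to $K_\nu/\Gamma$. Also $\Gamma\le N^3$, by considering one reset at time $\ell$. The minima below are attained, because bounded cost bounds the number of detours, and $Q$ and $z'$ are continuous in their times.

(i) Closed plans have $J_\nu\ge0$, by \eqref{Gamma} and the AM--GM inequality. Any plan becomes closed if we lower $z$ to $0$ and append a reset. Therefore
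\begin{equation}\label{Jlower}
J_\nu\ge-2N\quad\text{for every plan.}
\end{equation}
Take a closed plan within a factor $(1+\epsilon)^2$ of the infimum \eqref{Gamma}. Dilate it so that $K_\nu/\Gamma=Q$, and repeat it periodically. A window of length $\ell$ with uniformly random phase has $\E J_\nu\le2\epsilon\ell$. Lowering its start state to $0$ and letting $\epsilon\to0$ gives $W_\nu(0,\ell)\le0$. An initial reset then gives $W_\nu(z,\ell)\le2N$.

Monotonicity in $z$ is clear. If a starved link goes unrefreshed for a time $3$, a cheapest refresh at the midpoint saves area at least $9/4$ and adds at most $2$ to $K_\nu/\Gamma$. So this never happens in a minimizer of $J_\nu$. Since $z_n$ affects the area only until the first refresh of $n$, $W_\nu$ is $3$-Lipschitz in $z_n$.

Now let $\ell\ge3$ and $z_n>3N$, and suppose that a minimizer first refreshes $n$ at a time $s>0$. Moving that detour to time $0$ saves area $z_ns$ before $s$ and adds at most $3Ns$ afterwards, a contradiction. So $W_\nu$ does not depend on $z_n\ge3N$.

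These properties pass to the limit inferior. Finally, $\inf_{\ell\ge j}W_\nu(z,\ell)$ is an infimum of continuous functions of $\nu$, so $h_\nu(z)$ is Borel.

(ii) Additivity is immediate from \eqref{slack}. We have
\[
W_\nu(z,\ell+\ell_1)=\min\{J_\nu+W_\nu(z',\ell_1)\},
\]
where the minimum is over plans of length $\ell$ from $z$. Letting $\ell_1\to\infty$ with a fixed plan gives $r_\nu\ge0$. The Lipschitz and truncation properties imply $W_\nu(z',\ell_1)\ge h_\nu(z')-o(1)$ uniformly in $z'$. Hence $h_\nu(z)\ge\min\{J_\nu+h_\nu(z')\}$, and a minimizer has zero slack. The objective is Borel in $\nu$ and continuous in the times, so minimizers can be selected measurably.

(iii) A $\nu$-optimal plan minimizes $J_\nu+h_\nu(z')$, and $h_\nu$ is nondecreasing. The midpoint argument therefore applies again.

Replace all detours in an interval of length at most $1$ by resets at its two ends. No later age increases, and the area in the interval is at most $N/2$. So the removed detours had total cost at most $5N\Gamma$, which bounds their number.

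A small shift of a detour at a time in $(0,\ell-3)$ leaves the cost and $z'$ unchanged. If the shift reorders simultaneous detours, the quadratic expression for the old order is still an upper bound on the area. A nonzero derivative would thus contradict minimality.

(iv) We have $J_\nu\le r_\nu/\Gamma+4N$. Dilation by $\rho=\ell/Q$ changes $J_\nu$ by $(\rho^2-1)Q-2(\rho-1)\ell=-(Q-\ell)^2/Q$. Apply \eqref{Jlower} to the dilated plan.
\end{IEEEproof}

Call $\mu\in U$ \emph{regular} if two conditions hold. First, for some vector $x$ and some matrix $M\succeq0$,
\[
\beta(u)\triangleq\Gamma(\mu)-x\cdot u-\Gamma(\mu+u)=\tfrac12u^\top Mu+o(|u|^2).
\]
Second, the bounded function
\[
\omega(u)\triangleq\sup_z\big|\Gamma(\mu+u)h_{\mu+u}(z)-\Gamma(\mu)h_\mu(z)\big|
\]
has averages over the balls $|u|\le\zeta$ that tend to $0$ as $\zeta\to0$.

Almost every $\mu$ is regular. The first condition is Alexandrov's theorem. For the second, apply Lebesgue's differentiation theorem at each rational $z\in[0,3N]^B$ and use Lemma \ref{plans}(i). In this notation,
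\[
\Psi(\mu)=\frac12\sum_{n\in B}\frac{M_{nn}\sigma_n^2}{x_n}.
\]

For any plan put $\ell'\triangleq2\ell-Q$. Then \eqref{slack} reads
\begin{equation}\label{cost}
r_\nu=K_\nu-\Gamma(\nu)\ell'+\Gamma(\nu)\big(h_\nu(z')-h_\nu(z)\big).
\end{equation}
Subtracting this identity at two points gives, whenever $\mu+u\in U$,
\begin{equation}\label{key}
\big|\,r_{\mu+u}-r_\mu+u\cdot(Y-\ell'x)-\ell'\beta(u)\,\big|\le2\omega(u).
\end{equation}

\begin{lemma}\label{perturb}
Let $\mu$ be regular.
\begin{enumerate}
\item[(i)] If $u^+=(1+\theta)u$ and $\mu+u^+\in U$, then every plan satisfies
\[
\theta r_\mu\le2r_{\mu+u}+\ell'\big[\beta(u^+)-(1+\theta)\beta(u)\big]+4\omega(u)+2\omega(u^+).
\]
The bracket equals $\frac12\theta(1+\theta)u^\top Mu+o(|u|^2)$.
\item[(ii)] If $\nu\to\mu$, $\ell\to\infty$ and $r_\nu/\ell\to0$ along a sequence of plans, then $Q/\ell\to1$ and $Y/\ell\to x$. In particular, $x_n\ge1/3$ for $n\in B$.
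\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Use \eqref{key} to expand $(1+\theta)r_{\mu+u}-r_{\mu+u^+}$. The terms containing $Y$ cancel, and $r_{\mu+u^+}\ge0$.

(ii) Lemma \ref{plans}(iv) gives $Q/\ell\to1$. By \eqref{cost}, $K_\nu=O(\ell)$, so $Y/\ell$ is bounded. Then \eqref{key} gives $r_\mu/\ell\to0$. Let $y$ be a limit point of $Y/\ell$. For every small fixed $u$, \eqref{key} and $r_{\mu+u}\ge0$ give $u\cdot(y-x)\le\beta(u)$. Hence $y=x$. For the last claim, apply this to $\mu$-optimal plans and use Lemma \ref{plans}(iii).
\end{IEEEproof}

\section{Proof of Theorem \ref{upper}}\label{appupper}

We keep $\theta$ fixed until the final paragraph, and constants may depend on it. We regard the successive values delivered by each link as a sequence drawn in advance. For their running means $\bar X_j$, the maximal form of Hoeffding's inequality states that
\begin{equation}\label{hoeffding}
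\Pr\{|\bar X_j-\mu_n|>\epsilon\text{ for some }j\ge m\}\le2e^{-2m\epsilon^2}.
\end{equation}
Let $\mc G$ be the event that every $w$ consecutive slots of the run under consideration contain every state in $\mc C$. For large $T$, $\Pr\{\mc G^c\}\le T^{-10}$. Hence $\mc G^c$ contributes $o(1)$ to every expected regret and total age below.

\subsection{From slots to plans}

Fix a rule with $B\neq\emptyset$, and consider any run of $T'\le T$ slots from zero ages. Its \emph{realized plan} starts at $0$, has length $L=T'/a$, and has the detour $e$ at time $t/a$ whenever $(C(t),D(t))=e$. If $\mu\in U$, the regret of the run is $\E K_\mu$.

\begin{lemma}\label{slots}
Let the realized plan have area $Q$ and $m$ detours. Then
\[
\sum_{t=1}^{T'}\sum_n\E Z_n(t)=AT'+a^2(\E Q-L)+\mc E,\qquad\text{where }\mc E\ge-O(1+w^2\E m).
\]
If on $\mc G$ any $\sqrt a$ consecutive slots contain $O(1)$ detours, then also $\mc E\le O(1+w^2\E m)$.
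\end{lemma}
\begin{IEEEproof}
The ages of the starved links sum to exactly $a^2Q+|B|T'/2$. If the rule were always followed, a link $n\notin B$ would have $\E Z_n(t)=(1-(1-q_n)^t)/q_n$, which sums to $T'/q_n-O(1)$. Since $AT'=A_0T'+a^2L$, it remains to bound the effect of detours on these links.

On $\mc G$, the rule delivers such a link at least every $w$ slots. Each added delivery lowers its total age by at most $w^2$, and removed deliveries do not lower it. This gives the lower bound. Under the extra hypothesis, the gaps are still $O(w)$ after deleting all deliveries in detour slots. Each deletion then raises the total age by $O(w^2)$.
\end{IEEEproof}

\subsection{Identification}

\begin{lemma}\label{identify}
If $\mu$ lies in a cell, then Identify has regret at most $(\Lambda(\mu)+o(1))\log A$. It outputs a wrong rule with probability $o(1/(A\log^3T))$.
\end{lemma}
\begin{IEEEproof}
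On $\mc G$, all steps finish within $O(w^2)$ slots.

Suppose that Step 1 selects a wrong rule. Acceptance in Step 3 then implies that the new sample means $u$ satisfy $\sum_nm_n\kl(u_n,\mu_n)\ge\log A+m_0$. Each possible value of $u$ has probability at most $\exp(-\sum_nm_n\kl(u_n,\mu_n))$, and there are $O(w^N)$ values. So acceptance has probability $O(w^Ne^{-m_0}/A)$. By \eqref{hoeffding}, Step 4 errs with probability $e^{-\Omega(w)}$. This proves the second claim.

With probability at least $1-4Ne^{-2(\log T)^{1/4}}$, the sample means of Steps 1 and 3 are within $\gamma$ of $\mu$. The complementary event contributes $o(1)$ to the regret, as the procedure lasts $w^3$ slots. When $\|\tilde\mu-\mu\|_\infty\le\gamma$ and $T$ is large, the selected rule is correct and $\Delta_e(\tilde\mu)=(1+o(1))\Delta_e(\mu)$. The sweeps in Steps 1 and 3 cost $O(m_0)$ in expectation.

It therefore suffices to show the following. If $y^*$ solves \eqref{Lambda} and $\epsilon>0$, then $y_e=\lceil(y_e^*+\epsilon)\log A\rceil$ is sufficient for all large $T$ and all such $\tilde\mu$.

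Otherwise there are violating pairs with $u\to\mu$ and $\nu\to\bar\nu\in[0,1]^N$. Divide the violated inequality by $\log A$ and use the lower semicontinuity of $\kl$. Since $w/\log A\to\infty$, the point $\bar\nu$ agrees with $\mu$ outside $B$. Moreover,
\[
\sum_{n\in B}\sum_{e\ni n}(y_e^*+\epsilon)\,\kl(\mu_n,\bar\nu_n)\le1 .
\]
Thus $\bar\nu\in(0,1)^N$. Some detour has $\Delta_e(\bar\nu)\le0$, so $\bar\nu\ne\mu$ and that detour contains a starved link. It follows that the displayed sum is strictly below $1$ when $\epsilon$ is removed. Slightly raising the coordinate of that starved link gives a point of $\mathrm{Alt}(\mu)$ at which $y^*$ is infeasible, a contradiction.
\end{IEEEproof}

\subsection{Tracking}

For regular $\mu$, put
\[
\Psi_\theta\triangleq\frac{\theta(1+\theta)}{\log(1+\theta)}\Big(\Psi+\frac{\theta^2}6\operatorname{tr}M\Big).
\]
This tends to $\Psi$ as $\theta\to0$. If $B=\emptyset$, we call every point of the cell regular and set $\Psi_\theta=0$.

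\begin{lemma}\label{track}
Consider a call of Track with $A\log^3T\le T'\le T$ and initial ages $O(A)$. Conditionally on the past, the following hold for large $T$.
\begin{enumerate}
\item[(i)] The expected total age in the call is at most $AT'-A^2$. On $\mc G$, every link is delivered at least once in every $O(A)$ slots. Both statements are uniform over all $\mu$.
\item[(ii)] If $\mu\in U^\theta$ is regular, the regret of the call is at most $\Gamma(\mu)T'/a+\Psi_\theta\log(T'/A)+o(\log T)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Both parts are immediate if $B=\emptyset$, so assume otherwise.

\emph{Step 1: the last epoch.} By Lemma \ref{plans}(iv), an optimal plan of length $\ell$ has area $\ell+O(1+\sqrt\ell)$. The epochs grow geometrically, so the area before the last epoch differs from the elapsed time by $O(\sqrt L)$.

The last epoch has length $\ell=\theta L/(1+\theta)$, and its candidates have areas
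\[
\rho\ell+O(\sqrt L)=\ell\pm b\ell/\sqrt L+O(\sqrt L).
\]
Since $b\to\infty$, the two resulting total areas lie on opposite sides of $L-b$. So the prescribed randomization exists.

Before dilation, a candidate has $J_{\nu_k}=O(1)$. Dilation adds $\ell(\rho-1)^2/\rho+O(|\rho-1|\sqrt L)$. Hence each candidate has
\begin{equation}\label{last}
r_{\nu_k}=O(b^2).
\end{equation}

\emph{Step 2: age.} Every $\nu_k$ lies in $U^\theta$, and the epochs shorter than $3$ have total length $O(1)$. By Lemma \ref{plans}(iii), the whole plan has $O(1)$ detours per unit time, refresh intervals of length $O(1)$, and $O(1)$ unbalanced detours per epoch.

On $\mc G$, the head of the queue is executed within $w$ slots. Since $w=o(a)$, every detour is executed within $O(w)$ slots of its planned time, unless the call ends first. Treat unexecuted detours as placed at time $L$, which does not affect the area. The realized plan then arises from the planned one by order-preserving shifts of size $O(w/a)$.

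Expand the area as a quadratic function of the times. Only unbalanced detours contribute linear terms, so the two areas differ by
\[
O\Big(\frac{w\log T}a+\frac{Lw^2}{a^2}\Big)=o(1).
\]
Here we used $\alpha>1/3$.

The same bounds show that every link is delivered in every $O(A)$ slots. The initial ages therefore add $O(A^2)$ to the total age. By Lemma \ref{slots}, the expected total age is at most $AT'-a^2b+O(A^2+w^2L)$. This proves (i).

\emph{Step 3: estimation error.} Let $\mu\in U^\theta$ be regular. Consider epoch $k$, and write $s=s_k$. Let $u=\nu_k-\mu$, taken before any replacement, and let $v=\sqrt s\,u$. All limits in Steps 3 and 4 are as $s\to\infty$, uniformly over the calls.

Let $H_n$ be the number of values obtained so far from link $n$. On $\mc G$, for large $s$, we have $H_n\ge s/4$ for $n\in B$ and $H_n=\Omega(as/w)$ for $n\notin B$. By \eqref{hoeffding}, $v$ has uniformly sub-Gaussian tails on $\mc G$. In particular, $\nu_k\to\mu$ in probability.

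Apply Lemma \ref{perturb}(ii) to each earlier epoch. Since $Y/\ell$ is bounded in each epoch, averaging over the epochs gives $H_n/s\to x_n$ in $L^1$ for $n\in B$.

Let $G_n$ be the sum of the $H_n$ centered values. These sums are orthogonal martingales evaluated at a fixed slot, and $\E G_n^2=\sigma_n^2\E H_n$. Define $\tilde v_n=G_n/(x_n\sqrt s)+\theta\xi_{k,n}$ for $n\in B$, and $\tilde v_n=\theta\xi_{k,n}$ otherwise. Then $v-\tilde v\to0$ in probability. The uniform integrability of $|v|^2$ on $\mc G$ gives
\begin{equation}\label{variance}
\limsup\E[v^\top Mv;\,\mc G]\le\lim\E[\tilde v^\top M\tilde v]=2\Psi+\frac{\theta^2}3\operatorname{tr}M .
\end{equation}

\emph{Step 4: slack of one epoch.} The slack $r_\mu$ of the epoch is always $O(1+s)$. Discard the event on which $\mc G$ fails, a replacement occurs, or $\mu+2u\notin U$. It has probability $O(e^{-\Omega(s)}+T^{-10})$, so it contributes $o(1)$.

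Because of $\xi_k$, the vector $v$ has a density bounded by $(2\theta)^{-N}$. It is also tight. The second regularity condition therefore gives $\E\omega(u)\to0$ and $\E\omega((1+\theta)u)\to0$.

In every epoch but the last, $r_{\mu+u}=0$ and $\ell'=\theta s+O(\sqrt s)$. Lemma \ref{perturb}(i) and \eqref{variance} now show that $\E r_\mu=O(1)$ and
\[
\limsup\E r_\mu\le\theta(1+\theta)\Big(\Psi+\frac{\theta^2}6\operatorname{tr}M\Big)=\Psi_\theta\log(1+\theta).
\]
The Taylor remainder vanishes in expectation because $\beta(u)=O(|u|^2)$ and $|v|^2$ is uniformly integrable. In the last epoch, Lemma \ref{perturb}(i) and \eqref{last} give $\E r_\mu=O(b^2)$.

\emph{Step 5: regret.} The regret is at most the expected planned cost. The planned area has mean $L-b$. By \eqref{cost}, the expected planned cost is $\Gamma(\mu)(L+b)+O(1)$ plus the expected total slack. There are $\log L/\log(1+\theta)+O(1)$ epochs, so (ii) follows.
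\end{IEEEproof}

\subsection{Completing the proof}

During Identify, the total age in a slot is at most $Nw^3\le A$. Lemma \ref{track}(i) applies to the first call of Track, and it applies to the second except with probability $T^{-10}$. Hence $\Age(T)\le A$ for large $T$, uniformly in $\mu$.

Let $\mu\in U^\theta$ be regular. By Lemma \ref{identify}, a wrong $\phi_1$ contributes $o(1)$ to the regret of the first call. Whatever $\phi_1$ is, on $\mc G$ that call collects $\Omega(\log^3T)$ values from each link. So $\phi_2$ is wrong with probability $O(T^{-10})$, by \eqref{hoeffding}. Lemmas \ref{identify} and \ref{track}(ii) now give the claimed regret bound with $\Psi_\theta$ in place of $\Psi$.

Finally, take $\theta=1/j$. By Egorov's theorem, there is an increasing sequence $T_j$ such that two things hold for all $T\ge T_j$. The budget is met, and the error term is at most $(\log T)/j$ on all the sets $U^{1/j}$, apart from a fixed subset of measure $2^{-j}$. Use $\theta_T=1/j$ for $T_j\le T<T_{j+1}$. By the Borel--Cantelli lemma, almost every $\mu$ lies in only finitely many of these subsets. Every point of a cell lies in $U^{1/j}$ for large $j$, so the theorem follows.

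\section{Proof of Theorem \ref{lower}}\label{applower}

Let $\Reg^0$ be the regret in the first $t_0=\lfloor A/2\rfloor$ slots. If $B=\emptyset$, then $\Ex(T)\ge\Reg^0\ge0$ and both claims hold. Otherwise, consider the realized plan of the whole run, with $L=T/a$.

\emph{Step 1: separating the costs.} We may assume $\Reg(T)\le2\Gamma L$. This holds for large $T$ in part (ii), and part (i) is trivial when it fails. The expected number of detours is then $O(L)$, so Lemma \ref{slots} and the budget give $\E Q\le L+o(1)$. By \eqref{cost},
\begin{equation}\label{exslack}
\Ex(T)\ge\E r_\mu-O(1).
\end{equation}
This proves (i).

Cut the plan at time $1$. By \eqref{cost}, the slack of the first part is at least its cost minus $O(1)$. Writing $r_\mu^+$ for the slack of the second part, we obtain
\begin{equation}\label{split}
\Ex(T)\ge\Reg^0+\E r^+_\mu-O(1).
\end{equation}

\emph{Step 2: identification.} Call a point \emph{good} if it lies in a cell and the two requirements of uniform goodness hold there. At every good point, $\Reg^0\le T^{o(1)}$. By Fubini's theorem, almost every $\mu$ is good and has the property that good points are dense in $\mathrm{Alt}(\mu)$.

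Take such a $\mu$ and a good $\nu\in\mathrm{Alt}(\mu)$. For some channel state $c$, the set $\phi(c)$ is suboptimal under $\nu$. Let $\mc H$ be the event that $(C(t),D(t))=(c,\phi(c))$ in at least $\Pr\{C(0)=c\}\,t_0/2$ of the first $t_0$ slots. The law of large numbers and Markov's inequality give $\Pr_\mu\{\mc H\}\to1$ and $\Pr_\nu\{\mc H\}\le T^{o(1)}/A$.

Let $N_e$ count the uses of detour $e$ in those slots. The chain rule and the data-processing inequality for relative entropy give
\[
\sum_{n\in B}\sum_{e\ni n}\E_\mu[N_e]\,\kl(\mu_n,\nu_n)\ge\kl\big(\Pr\nolimits_\mu\{\mc H\},\Pr\nolimits_\nu\{\mc H\}\big)\ge(1-o(1))\log A .
\]
Every finite limit point of $(\E_\mu N_e/\log A)_e$ thus satisfies the constraints of \eqref{Lambda} on a dense set. By continuity it satisfies all of them. Hence
\begin{equation}\label{gl}
\Reg^0\ge(\Lambda(\mu)-o(1))\log A .
\end{equation}

\emph{Step 3: reduction to one epoch.} Suppose that (ii) fails on a set of positive measure. By \eqref{exslack}--\eqref{gl} and countable additivity, there are a set $V$ of regular points in one cell, with measure $|V|>0$, and constants $0\le\psi<\psi'$, $c$ and $T_0$ such that
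\begin{equation}\label{contra}
\Psi(\mu)\ge\psi',\qquad\E_\mu r_\mu^+\le\psi\log L,\qquad\E_\mu r_\mu\le c\log T
\end{equation}
for all $\mu\in V$ and $T\ge T_0$.

Fix $\theta\in(0,1)$, and cut $[\log^2T,L]$ at the times $(1+\theta)^k\log^2T$. This gives $(1-o(1))\log L/\log(1+\theta)$ complete epochs. So for each $T$ there is an epoch $[s/(1+\theta),s]$ whose expected slack $f_T(\mu)$ satisfies
\begin{equation}\label{pigeon}
\int_Vf_T\le(\psi+o(1))\log(1+\theta)\,|V| .
\end{equation}

Fix $R>0$. Let $v$ have independent coordinates with density $R^{-1}\cos^2(\pi v_n/(2R))$ on $[-R,R]$, and put $I_T(\mu)=\E[(\mathbf 1_Vf_T)(\mu+v/\sqrt s)]$. Translation invariance gives $\int_VI_T\le\int_Vf_T$. Step 4 shows that, at every density point $\mu\in V$,
\begin{equation}\label{local}
\liminf_{T\to\infty}I_T(\mu)\ge\frac{\theta(1-\theta)}{2(1+\theta)}\sum_{n\in B}\frac{M_{nn}}{(1+\theta)x_n/\sigma_n^2+\pi^2/R^2}.
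\end{equation}
Apply Fatou's lemma, let $R\to\infty$, and compare with \eqref{pigeon}. This gives
\[
\psi\log(1+\theta)\ge\frac{\theta(1-\theta)}{(1+\theta)^2}\,\psi' ,
\]
which is false for small $\theta$.

\emph{Step 4: proof of \eqref{local}.} Fix the density point $\mu$, and let the true mean be $\nu=\mu+v/\sqrt s$. Then $\Pr\{\nu\in V\}\to1$. Let $Y$, $\ell'$ and $\ell=\theta s/(1+\theta)$ refer to the chosen epoch. Put $m_n=\lceil(1+\theta)x_ns\rceil$ for $n\in B$.

Let $\mc F$ be the event that $\ell'\ge(1-\theta)\ell$ and that each $n\in B$ is delivered at most $m_n$ times from the start of the run to the end of the epoch. For $\nu\in V$, the total slack has mean at most $c\log T=o(s)$. Apply Markov's inequality, and then Lemma \ref{perturb}(ii) both to the epoch and to $[0,s]$. This yields $\Pr\{\mc F\}\to1$.

We now build an estimator of $v$. On $\mc F$, let $\hat v$ maximize
\[
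\Phi(v')\triangleq\sqrt s\,(Y/\ell'-x)\cdot v'-\tfrac12v'^\top Mv'
\]
over $[-R,R]^N$. Off $\mc F$, let $\hat v=0$.

On $\mc F$ we have $0<\ell'\le2s$. Apply \eqref{key} to the epoch at $v/\sqrt s$ and at $v'/\sqrt s$, and use $r_{\mu+v'/\sqrt s}\ge0$. Uniformly for bounded $v'$, the slack of the epoch satisfies
\[
r_\nu\ge\frac{\ell'}s\big(\Phi(v')-\Phi(v)\big)-2\omega(v/\sqrt s)-2\omega(v'/\sqrt s)-o(1).
\]

Average this inequality over $v'$ in the ball of radius $\zeta$ around $\hat v$. The linear part of $\Phi$ averages exactly, so the average of $\Phi$ is $\Phi(\hat v)-O(\zeta^2)$. By regularity, the average of $\omega(v'/\sqrt s)$ is $o(1)$ uniformly in $\hat v$, and $\E\omega(v/\sqrt s)=o(1)$. First-order optimality on the cube gives
\[
\Phi(\hat v)-\Phi(v)\ge\tfrac12(\hat v-v)^\top M(\hat v-v).
\]
The right side is bounded, so the event that $\mc F$ fails or $\nu\notin V$ changes its expectation by $o(1)$. Letting $T\to\infty$ and then $\zeta\to0$, we get
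\begin{equation}\label{risk}
\liminf I_T(\mu)\ge\frac{\theta(1-\theta)}{2(1+\theta)}\liminf\E\big[(\hat v-v)^\top M(\hat v-v)\big].
\end{equation}

Let $\mc I$ consist of the channels, the scheduler's randomness, the first $m_n$ values of each starved link, and the first $T$ values of every other link. The estimator $\hat v$ is a function of $\mc I$, because scheduling any further value of a starved link makes $\mc F$ fail. Given $\mc I$, the coordinates of $v$ are independent. Since $M\succeq0$, the expectation in \eqref{risk} is at least $\sum_{n\in B}M_{nn}\E[\mathrm{Var}(v_n\mid\mc I)]$.

The van Trees inequality \cite{gill} applies to a smooth one-parameter family with a smooth prior density that vanishes at the ends of its support. It bounds the mean squared error of every estimator from below by $1/(\bar I+I_0)$. Here $\bar I$ is the prior average of the Fisher information of the data, and $I_0$ is the Fisher information of the prior. For $v_n$ we have
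\[
\bar I=\E\frac{m_n}{s\,\nu_n(1-\nu_n)}\to\frac{(1+\theta)x_n}{\sigma_n^2},\qquad I_0=\frac{\pi^2}{R^2}.
\]
This proves \eqref{local} and the theorem.

\section{Proof of Theorem \ref{all}}\label{appall}

Constants in this appendix depend only on the network and on $\epsilon$. The \emph{rate vector} of a stationary schedule is $y=\E\mathbf 1_{D(0)}$. Let $g_A(\nu)$ be the supremum of $\nu\cdot y$ over stationary schedules with mean total age at most $A$, and let $g_\infty(\nu)=\E\max_{D\in\mc D(C(0))}\nu(D)$. Then $\reg_A=g_\infty-g_A$. The function $g_A$ is convex, and $g_\infty$ is linear on each cell.

For large $A$, alternating a sweep with $\lfloor A/(2N)\rfloor$ slots of an optimal rule meets the budget in steady state. Hence $0\le\reg_A\le O(1/A)$. This bound is trivial for bounded $A$.

\emph{Step 1: the scheduler.} Fix a small $\theta>0$, and put $A'=A(1-c_1\log T/T)$, with $c_1$ chosen in Step 2. Mixing a schedule with one of age close to $A_{\min}$ shows that, for large $T$,
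\begin{equation}\label{mix}
\reg_{A'}-\reg_A\le N\frac{A-A'}{A-A_{\min}}=O\Big(\frac{\log T}T\Big).
\end{equation}

First perform $\lceil\theta^{-2}\log T\rceil$ sweeps. Let $\nu_0$ be the sample means, and let $\mc B=\{\nu\in[0,1]^N:\|\nu-\nu_0\|_\infty\le\theta\}$. By \eqref{hoeffding}, $\Pr\{\mu\notin\mc B\}\le2N/T^2$.

In round $j=0,1,\dots$, choose a stationary schedule with mean total age at most $A'$ whose rate vector satisfies $\nu_j\cdot y_j\ge g_{A'}(\nu_j)-1/T$. Perform one sweep, and then imitate this schedule for $\ell_j=2^j$ slots. To imitate it, sample a fictitious past and draw each $D(t)$ from its conditional law given that past, the slots imitated so far, and $C(t)$. Let $\nu_{j+1}$ be the projection onto $\mc B$ of the sample means of round $j$.

Shorten the last round so that $\sum_j\ell_j=T$. The actual run stops after $T$ slots. Regret and age per slot are nonnegative, so it suffices to bound them for the complete, longer run.

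\emph{Step 2: age.} After a sweep of duration $\tau$, all ages are at most $\tau$. During the imitation, the true age of link $n$ exceeds its fictitious stationary age by at most $\tau$, and only until its first delivery. By stationarity, the expected wait for that delivery is at most the stationary mean age of the link.

An imitation therefore has expected total age at most $\ell_jA'+O(A)$. It ends with expected ages $O(A)$, so the next sweep adds $O(A)$. The expected total age of the whole run is at most $TA'+O(A\log T)$, with a constant independent of $c_1$. A large $c_1$ meets the budget for every $\mu$.

\emph{Step 3: estimation.} If link $n$ is delivered $H_n$ times in imitation $j$, its fictitious ages sum to at least $\ell_j^2/(2(H_n+1))$. Hence $\sum_n\E[1/(H_n+1)]\le2A/\ell_j$.

The round supplies at least $H_n+1$ values of link $n$, and its deliveries do not depend on its values. On the event $\mu\in\mc B$, projection does not increase the error. Conditionally on the history before the round, we thus have
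\begin{equation}\label{mse}
\E|\nu_{j+1}-\mu|^2\le\frac A{2\ell_j},\qquad\|\nu_{j+1}-\mu\|_\infty\le2\theta .
\end{equation}

\emph{Step 4: curvature.} The function $f=-A\,\reg_{A'}$ is convex and $O(1)$ on each cell. Discard the points within sup-norm distance $(4N+1)\theta$ of the boundary of their cell. Choose $\theta$ so that these have measure at most $\epsilon/2$.

On a line parallel to axis $n$, consider the segment of a cell at distance at least $\theta$ from its boundary. There $\partial_nf$ is monotone and $O(1/\theta)$, so its derivative is a measure of mass $O(1/\theta)$. The Hardy--Littlewood inequality states that, for a finite measure $\lambda$ on the line, the set of $t$ with $\sup_{\zeta>0}\lambda([t-\zeta,t+\zeta])/\zeta>\kappa$ has length $O(\lambda(\mathbb R)/\kappa)$.

Apply this on every such line with a large constant $\kappa$, and use Fubini's theorem. Outside a further set of measure $\epsilon/2$, $f$ is differentiable at $\mu$ and
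\[
f(\mu+t\mathbf 1_{\{n\}})\le f(\mu)+t\,\partial_nf(\mu)+\kappa t^2\qquad\text{for all }n\text{ and }|t|\le4N\theta .
\]
Convexity gives $f(\mu+u)\le\frac1N\sum_nf(\mu+Nu_n\mathbf 1_{\{n\}})$. Writing $g=g_{A'}$, we conclude that
\begin{equation}\label{curv}
0\le g(\mu+u)-g(\mu)-\nabla g(\mu)\cdot u\le\frac{N\kappa|u|^2}A\qquad\text{for }\|u\|_\infty\le4\theta .
\end{equation}

\emph{Step 5: regret.} Let $\mu$ satisfy \eqref{curv}, suppose that $\mu\in\mc B$, and put $u=\nu_j-\mu$. Since $\mu\cdot y_j=2\nu_j\cdot y_j-(\mu+2u)\cdot y_j$, we have
\[
g(\mu)-\mu\cdot y_j\le g(\mu)-2g(\mu+u)+g(\mu+2u)+\frac2T\le\frac{4N\kappa|u|^2}A+\frac2T .
\]
By \eqref{mse}, imitation $j$ has expected regret at most $\ell_j\reg_{A'}(\mu)+O(1)$. There are $O(\log T)$ imitations and $O(\log T)$ sweeps, and the event $\mu\notin\mc B$ contributes $o(1)$. Together with \eqref{mix}, this proves the theorem.

\end{document}
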